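# Implicit Bias of Muon on Nonseparable Data for Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon maximizes the spectral margin on separable data. Next-token prediction (NTP) data are not separable once a context has two different continuations, and it has been open whether this bias survives. We show that it survives up to a sharp step size threshold. Let $\gamma$ be the maximum margin on the separable part of the data, and suppose that the step sizes satisfy $t\eta_t\to a\in[0,\infty]$. For every norm, momentum parameter and initialization, normalized steepest descent attains an asymptotic normalized margin of at least $\min\{\gamma,1/a\}$. On one bigram dataset with ten tokens, Muon attains exactly this value for every $a$. Margin maximization is therefore guaranteed precisely when $a\gamma\le1$. With square root step size decay, the loss on this dataset converges to the entropy while the normalized margin converges to zero. A second dataset exhibits the threshold from every initialization. We also extend the guarantee to Adam and show that Adam can fail under slower step size decay.

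## 1 Introduction

Language models are trained by minimizing the cross entropy of the next token. When this loss has no minimizer, the weights diverge, and the optimizer selects their direction. That direction determines how strongly the model prefers observed continuations to unobserved ones.

Two widely used optimizers are Adam (Kingma & Ba, 2015) and Muon (Jordan et al., 2024). With exact orthogonalization, Muon iterates
$$M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t),\qquad W_{t+1}=W_t-\eta_tU_tV_t^\top,$$
where $M_t=U_t\Sigma_tV_t^\top$ is a compact singular value decomposition. On separable data, Muon maximizes the spectral norm margin, and Adam without its stability constant maximizes the entrywise maximum norm margin (Zhang et al., 2024; Fan et al., 2025). These results cover the schedules $\eta_t\propto t^{-\alpha}$ with $0<\alpha\le1$.

In text, however, a context is typically followed by several different tokens, so its empirical label is soft. Some logit differences must then converge while others diverge. Gradient descent handles this by converging on one subspace and maximizing the Euclidean margin on its orthogonal complement (Ji & Telgarsky, 2019; Thrampoulidis, 2024). The preprint of Fan et al. (2025) poses the extension of their results to nonseparable data and soft labels as a problem for future work. We address it here:

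*When does Muon maximize the margin if the next token is not determined by the context?*

Our starting point is an idea of S. Wu et al. (2026), who analyze an attention model whose loss has a positive infimum. They bound the gradient from below by $\gamma E-O(E^2)$, where $E$ is the excess over that infimum, and remove the quadratic term by a summability argument. Their attention data are separable. We prove that an inequality of this form holds for every softmax model with scores linear in the parameters, with no separability assumption.

One feature of their setting does not carry over. There, the curvature vanishes with the excess loss. With soft labels it does not, and normalized updates cause oscillations that can hide the small gradient responsible for margin growth.

**Contributions.**

- We prove that normalized steepest descent with momentum, in any norm, attains an asymptotic normalized margin of at least $\min\{\gamma,1/a\}$, where $a=\lim t\eta_t$. It maximizes the margin whenever $a\gamma\le1$, including at equality.
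- We show that this bound is exact for Muon on a single bigram dataset, for every $a$ and every rational momentum parameter. On another dataset, Muon maximizes the margin if and only if $a\gamma\le1$, whatever the initialization and momentum.
- We prove the same guarantee for Adam. Under randomly shifted power law schedules with exponent below one, Adam can attain an arbitrarily small fraction of the maximum margin.

## 2 Preliminaries

**Notations.** Parameters are matrices or vectors of a fixed size, with the Frobenius inner product $\langle\cdot,\cdot\rangle$. We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The Frobenius, spectral and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\max}$. The letters $c,C$ denote positive constants that are independent of $t$ and may change between occurrences. We set $1/0=\infty$, $1/\infty=0$, $0^0=1$ and $\operatorname{sgn}0=0$.

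**Next-token prediction.** Each sample $n\in\{1,\dots,N\}$ has finitely many candidate tokens, of which $j_n$ is observed. Candidate $j$ receives the score $\langle\Phi_{n,j},W\rangle$, and softmax turns the scores into probabilities.

For a linear decoder on context embeddings $h_n$, we have $\Phi_{n,j}=e_jh_n^\top$. For an attention layer that retrieves one of the distinct tokens $x_j$ using the query $q_n$, we have $\Phi_{n,j}=x_jq_n^\top$ (Li et al., 2024). Logistic regression is the case of two candidates. Soft labels arise when samples share a context.

**Loss.** Let $I_n$ be the set of *comparisons* $i=(n,j)$ with $j\ne j_n$, and let $A_i:=\Phi_{n,j_n}-\Phi_{n,j}$. The cross entropy is
$$\mathcal L(W)=\frac1N\sum_{n=1}^N\log\Big(1+\sum_{i\in I_n}e^{-\langle A_i,W\rangle}\Big).\tag{1}$$
We write $\mathcal L^\star:=\inf\mathcal L$ and $E(W):=\mathcal L(W)-\mathcal L^\star$.

**Margin.** We use the decomposition of Ji & Telgarsky (2019). Let
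$$\mathcal K:=\{V:\langle A_i,V\rangle\ge0\text{ for all }i\}.$$
A comparison $i$ is *strict* if $\langle A_i,V\rangle>0$ for some $V\in\mathcal K$, and *tied* otherwise. Denote the two sets by $I_+$ and $I_0$. Let $\mathcal S$ be the span of the tied $A_i$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. The margin and its maximum value are
$$\rho(W):=\min_{i\in I_+}\langle A_i,W\rangle,\qquad \gamma:=\max\{\rho(V):V\in\mathcal S^\perp,\ \|V\|\le1\}.\tag{2}$$

For separable data, $\mathcal S=\{0\}$ and (2) is the usual maximum margin problem. Under the NTP-separability condition of Thrampoulidis (2024), the tied comparisons are those between tokens observed after the same context. Then (2) is his NTP-SVM problem in the norm $\|\cdot\|$.

**Algorithm.** Fix $\beta\in[0,1)$ and any $W_0$, and let $M_{-1}=0$. Normalized steepest descent with momentum is
$$M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t),\qquad D_t\in\operatorname*{argmax}_{\|D\|\le1}\langle M_t,D\rangle,\qquad W_{t+1}=W_t-\eta_tD_t.\tag{3}$$
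Muon uses the spectral norm and $D_t=U_tV_t^\top$. Signum uses the maximum norm and $D_t=\operatorname{sgn}M_t$. We write
$$S_t:=\sum_{s<t}\eta_s,\qquad E_t:=E(W_t),\qquad \rho_t:=\rho(W_t),\qquad \mu_t:=\frac{\rho_t}{\|W_t\|}.$$

## 3 Main Results

We state the general guarantee first, then the examples showing that it is sharp, and finally the results for Adam. Two assumptions are used throughout.

**Assumption 1.** At least one comparison is strict.

This holds exactly when $\mathcal L$ has no minimizer (Lemma A.1). It implies $\gamma>0$, since the sum of one witness for each strict comparison has positive margin and lies in $\mathcal K\subset\mathcal S^\perp$.

**Assumption 2.** The step sizes are positive and nonincreasing, and
$$\eta_t\to0,\qquad \eta_{t+1}/\eta_t\to1,\qquad S_t\to\infty,\qquad t\eta_t\to a\in[0,\infty].$$

The schedule $a/(t+1)$ realizes each finite $a>0$. Power laws with exponent $\alpha\in(0,1)$ have $a=\infty$. The schedule $1/((t+2)\log(t+2))$ has $a=0$.

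### 3.1 Below the Threshold: Maximum Margin Convergence

**Theorem 1.** Under Assumptions 1 and 2, every sequence generated by (3) has the following properties.

**(i) Training loss.** We have $E_t\to0$ and $\|W_t\|\to\infty$. Moreover, $\Pi W_t$ converges to a point $W^{\rm fin}$ that depends only on the data.

**(ii) Normalized margin.**
$$\min\{\gamma,1/a\}\le\liminf_{t\to\infty}\mu_t\le\limsup_{t\to\infty}\mu_t\le\gamma.\tag{4}$$
If $a\gamma\le1$, every limit point of $W_t/\|W_t\|$ is a maximizer in (2).

**(iii) Rates.** Let $\eta_t=a/(t+1)$. If $a\gamma<1$, then $E_t=\Theta(t^{-a\gamma})$ and $|\gamma-\mu_t|=O(1/\log t)$. If $a\gamma=1$, then $E_t=O(\log t/t)$ and $|\gamma-\mu_t|=O(\log\log t/\log t)$.

The two terms in (4) come from two scales. Maximizing the margin at full speed gives an excess loss of about $e^{-\gamma S_t}$. The discretization error is negligible while the excess loss is much larger than $\eta_t$. For $\eta_t=a/(t+1)$, these scales are $t^{-a\gamma}$ and $t^{-1}$.

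**Remark 1.** A schedule with $a=0$ maximizes the margin on every dataset and requires no knowledge of $\gamma$.

### 3.2 Above the Threshold: Exact Loss of Margin

Consider ten tokens placed at the vertices of two disjoint pentagons. A context is a single token with a one-hot embedding, so $W\in\mathbb R^{10\times10}$ is the table of logits. Each token is followed once by itself and once by each of its two neighbors. We call these thirty samples the *pentagon dataset*. Let $\chi\in\{\pm1\}^{10}$ indicate the pentagon containing each token.

**Theorem 2.** For the pentagon dataset and the spectral norm, $\gamma=1/\sqrt5$. Run Muon from $W_0=0$ under Assumption 2. Suppose that $\sqrt5\notin\mathbb Q(\beta)$, as holds for every rational $\beta$. Then
$$\lim_{t\to\infty}\mu_t=\min\{\gamma,1/a\}.$$
If $a=\infty$, then $W_t/\|W_t\|_{\rm op}\to\chi\chi^\top/10$.

Theorems 1 and 2 determine the worst case. For rational momentum, the fraction of the maximum margin that Muon is guaranteed to attain is exactly $\min\{1,1/(a\gamma)\}$. The proof reduces Muon to Signum on a loss of the form (1) in three variables, so the same statement holds for Signum.

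**Remark 2.** With square root decay, the limiting direction of Muon retains only which pentagon contains each token. By Thrampoulidis (2024), gradient descent with a small constant step size converges in direction to the Frobenius solution of (2) on this dataset. Up to scale, that solution is the indicator of observed pairs minus $3/10$, which has margin $1$ and spectral norm $3$. Thus gradient descent attains normalized *spectral* margin $1/3$, while Muon attains $0$.

Theorem 2 uses the symmetry of zero initialization. The threshold itself does not depend on this symmetry.

**Theorem 3.** Let $u\ne v$ be unit vectors in $\mathbb R^3$ with $u_3=v_3=0$ and $0<u_1v_1<u_2v_2$. Consider four samples with one comparison each, given by
$$e_1e_1^\top,\qquad -e_1e_1^\top,\qquad uv^\top,\qquad e_3e_3^\top.$$
Then $\gamma=1$ for the spectral norm. Under Assumption 2, for every $W_0$ and every $\beta\in[0,1)$, Muon satisfies
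$$\limsup_{t\to\infty}\mu_t\le\max\Big\{\frac1a,\ \frac{2+\langle u,v\rangle}3\Big\}.$$
Consequently, $\mu_t\to\gamma$ if and only if $a\gamma\le1$.

These comparisons have rank one, so they are realized by an attention layer with two candidate tokens per context.

**Extension to Adam.** We consider full batch Adam with bias correction, no stability constant, and parameters $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$. The update is given in Appendix B.

**Theorem 4.**

**(i) Guarantee.** Theorem 1 holds for Adam with $\|\cdot\|=\|\cdot\|_{\max}$.

**(ii) Failure under slower decay.** Fix $\alpha\in(0,1)$ and $\bar\eta,\kappa,\epsilon>0$. Let $\eta_t=\bar\eta(t+1+\theta_t)^{-\alpha}$, where the $\theta_t$ are independent and uniform on $[0,1]$. Consider logistic regression in $\mathbb R^3$ with $2J$ comparisons $(1,-1,0)$, $J$ comparisons $(-1,1,0)$, and one comparison $(1,1,\kappa)$. For all sufficiently large $J$, with probability at least $1-\epsilon$, Adam started from zero satisfies
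$$W_t/\|W_t\|_{\max}\to e_3,\qquad \mu_t\to\kappa,$$
whereas $\gamma=2+\kappa$.

Part (ii) includes the default parameters $(0.9,0.999)$. Each step size lies between two consecutive values of the usual power law. The random shift is used only to exclude near-exact cancellations.

## 4 Related Work

**Nonseparable data and NTP.** Ji & Telgarsky (2019) characterize gradient descent for logistic regression on arbitrary data. Thrampoulidis (2024) treats linear NTP models, and Li et al. (2024) treat attention under the logarithmic loss. These results concern gradient descent and the Euclidean norm.

**Muon.** S. Wu et al. (2026) prove spectral margin convergence for separable attention data. Lemma A.2 extends their excess loss inequality, and the proof of Theorem 1(iii) follows their summability argument. They also use symmetry to reduce Muon to scalar dynamics, as do Ruan et al. (2026). Oscillation is known to prevent convergence of sign descent and Muon on nonsmooth convex functions (Karimireddy et al., 2019; Parshakova et al., 2026). In our examples the loss is smooth and converges to its infimum.

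**Maximum Margin Theory.** On separable data, margin maximization is known for gradient descent (Soudry et al., 2018), steepest descent (Gunasekar et al., 2018), Adam (Zhang et al., 2024), and normalized momentum methods (Fan et al., 2025). The last three works use versions of the gradient lower bound for losses with infimum zero. Gronich & Vardi (2026a) study homogeneous networks in continuous time. Recent work examines the dependence of Adam's bias on the schedule (Gronich & Vardi, 2026b) and a change of Muon's bias from spectral to Frobenius (Y. Wu et al., 2026).

*In comparison,* our guarantee needs no separability. The failure we identify comes from tied comparisons, and it occurs with exact updates under schedules that are known to succeed on separable data.

## 5 Conclusion and Future Work

The maximum margin bias of Muon extends to soft labels and nonseparable data when $a\gamma\le1$. Beyond this threshold, its worst-case normalized margin is exactly $1/a$.

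Our results for Adam are less complete. We do not determine its worst case for $1/\gamma<a<\infty$, and our counterexample uses a randomly shifted schedule. For Muon, we determine the worst case above the threshold but not the limit on each individual dataset. Stochastic gradients and approximate orthogonalization also remain to be studied.

## Appendix A. Proofs of the main results

### A.1 General guarantee: proof of Theorem 1

**Proof overview.** We split the excess loss into a tied part and a strict part. The tied part is at most quadratic in the gradient, so it does not change the leading coefficient $\gamma$ in the gradient lower bound. Momentum and curvature add an error of order $\eta_t^2$ per step. The theorem then follows from a scalar recurrence.

#### Excess loss and gradients

Let $B:=\max_i\|A_i\|_*$, and let $V^\star$ be a maximizer in (2). Define
$$Z_n:=1+\sum_{i\in I_n\cap I_0}e^{-\langle A_i,W\rangle},\qquad Y_n:=\sum_{i\in I_n\cap I_+}e^{-\langle A_i,W\rangle},\qquad s_n:=\frac{Y_n}{Z_n+Y_n}.$$
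Let $\bar s:=N^{-1}\sum_ns_n$ and $F(W):=N^{-1}\sum_n\log Z_n$. Then $F(W)=F(\Pi W)$, and
$$\mathcal L-F=-\frac1N\sum_n\log(1-s_n)\ge\bar s.\tag{A.1}$$

The gradient is $-N^{-1}\sum_i\pi_iA_i$, where $\pi_i=e^{-\langle A_i,W\rangle}/(Z_n+Y_n)$ for $i\in I_n$. Hence $\|\nabla\mathcal L\|_*\le B$. The form $\nabla^2\mathcal L[U,U']$ is an average of covariances of variables bounded by $B\|U\|$ and $B\|U'\|$. Therefore
$$\|\nabla\mathcal L(W)-\nabla\mathcal L(W')\|_*\le B^2\|W-W'\|.\tag{A.2}$$

The first lemma is the standard decomposition, proved here for completeness.

**Lemma A.1.** The restriction of $F$ to $\mathcal S$ is coercive and has positive definite Hessian. Its unique minimizer $W^{\rm fin}$ satisfies $F(W^{\rm fin})=\mathcal L^\star$. The loss $\mathcal L$ attains its infimum if and only if $I_+=\varnothing$.

*Proof.* Choose $V\in\mathcal K$ with $\langle A_i,V\rangle>0$ for all strict $i$. Let $0\ne U\in\mathcal S$.

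Suppose that $\langle A_i,U\rangle\ge0$ for all tied $i$. Then $U+rV\in\mathcal K\subset\mathcal S^\perp$ for large $r$, which forces $U=0$. So some tied $i$ has $\langle A_i,U\rangle<0$. Compactness of the unit sphere of $\mathcal S$ now gives $F(U)\ge c\|U\|_F$.

The form $\nabla^2F[U,U]$ is an average of variances. The $n$th variable takes each of the values $0$ and $\langle A_i,U\rangle$, $i\in I_n\cap I_0$, with positive probability. Hence at least one variance is positive.

Finally, $\mathcal L\ge F$ and $\mathcal L(W^{\rm fin}+rV)\to F(W^{\rm fin})$ as $r\to\infty$. If $I_+=\varnothing$, then $\mathcal L=F$. Otherwise $\mathcal L>F$ everywhere. ∎

**Lemma A.2.** Under Assumption 1, there is $C_0>0$ such that, for every $W$,
$$\|\nabla\mathcal L(W)\|_*\ge\frac{\gamma E(W)}{1+C_0E(W)}.\tag{A.3}$$
Moreover, $E(W)\ge ce^{-\rho(W)}$ whenever $E(W)\le1$.

*Proof.* Let $g:=\|\nabla\mathcal L(W)\|_*$. Since $V^\star$ annihilates the tied comparisons,
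$$g\ge\langle-\nabla\mathcal L(W),V^\star\rangle\ge\gamma\bar s.$$
For tied $i\in I_n$, the coefficient of $A_i$ in $\nabla\mathcal L$ is $1-s_n$ times its coefficient in $\nabla F$. Hence
$$\|\nabla\mathcal L-\nabla F\|_*\le2B\bar s,\tag{A.4}$$
and so $\|\nabla F\|_F\le Cg$.

Let $r:=\|\Pi W-W^{\rm fin}\|_F$. By Lemma A.1, $F$ is strongly convex on the unit ball around $W^{\rm fin}$ in $\mathcal S$. Convexity along the segment from $W^{\rm fin}$ to $\Pi W$ gives
$$\|\nabla F(W)\|_F\ge c\min\{r,1\},\qquad F(W)-\mathcal L^\star\le r\|\nabla F(W)\|_F.$$
Thus there is $g_0>0$ such that $g\le g_0$ implies both $F(W)-\mathcal L^\star\le Cg^2$ and $s_n\le Ng/\gamma\le1/2$ for all $n$. We use $-\log(1-s)\le s+s^2$ on $[0,1/2]$ in (A.1). This gives a constant $C'$ such that
$$\gamma E\le g(1+C'g)\qquad\text{whenever }g\le g_0.$$

Let $C_0:=\max\{C'\gamma,\gamma/g_0\}$. The right side of (A.3) is at most $\min\{\gamma E,g_0\}$, so we may assume that $g$ is smaller than this minimum. Then $\gamma E\le g(1+C'\gamma E)$, which proves (A.3).

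If $E\le1$, then $Z_n+Y_n\le e^{N(\mathcal L^\star+1)}$ for every $n$. Hence $E\ge\bar s\ge ce^{-\rho(W)}$. ∎

#### Step size and momentum estimates

For $0\le r\le t$, let $S_{t,r}:=S_t-S_{t-r}$. Estimates similar to the first two below appear in Zhang et al. (2024) and S. Wu et al. (2026).

**Lemma A.3.** Suppose that Assumption 2 holds. Fix $b\in[0,1)$, $k\in\{1,2\}$ and $\lambda>0$. Then
$$\sum_{r=0}^tb^rS_{t,r}^k\le C\eta_t^k,\qquad \sum_{r=0}^tb^re^{\lambda S_{t,r}}\le\sum_{r\ge0}b^re^{\lambda S_r}<\infty,\qquad \frac{\log(1/\eta_t)}{S_t}\to\frac1a.$$

*Proof.* Choose $q>1$ with $bq^2<1$. All but finitely many ratios $\eta_s/\eta_{s+1}$ are at most $q$. Thus $S_{t,r}\le r\eta_{t-r}\le Crq^r\eta_t$, which gives the first bound. The second follows from $S_{t,r}\le S_r=o(r)$.

For the limit, $t\eta_t\to a$ implies $S_t/\log t\to a$. If $0<a<\infty$, then $\log(1/\eta_t)\sim\log t$. If $a=0$, then eventually $\log(1/\eta_t)\ge\log t$. If $a=\infty$, then eventually $0\le\log(1/\eta_t)\le\log t$. ∎

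**Lemma A.4.** Under Assumption 2, the iterates (3) satisfy
$$E_{t+1}\le E_t-\eta_t\|\nabla\mathcal L(W_t)\|_*+C\eta_t^2,\qquad \|W_t\|\le S_t+C.\tag{A.5}$$

*Proof.* Let $G_t:=\nabla\mathcal L(W_t)$ and $\widehat M_t:=M_t/(1-\beta^{t+1})$. The latter is an average of the $G_{t-r}$ with weights at most $\beta^r$. By (A.2) and Lemma A.3,
$$\|\widehat M_t-G_t\|_*\le B^2\sum_r\beta^rS_{t,r}\le C\eta_t.$$
Since $\langle\widehat M_t,D_t\rangle=\|\widehat M_t\|_*$, we obtain $\langle G_t,D_t\rangle\ge\|G_t\|_*-2C\eta_t$. Taylor's theorem and (A.2) give the first inequality. The second follows from $\|D_t\|\le1$. ∎

#### Descent and margin convergence

*Proof of Theorem 1.* The proof uses the algorithm only through (A.5). With the increasing function $\psi(u):=\gamma u/(1+C_0u)$, Lemma A.2 gives
$$E_{t+1}\le E_t-\eta_t\psi(E_t)+C\eta_t^2.\tag{A.6}$$

(i) Fix $\epsilon>0$. For large $t$, the inequality $E_t\ge\epsilon$ implies $E_{t+1}\le E_t-\eta_t\psi(\epsilon)/2$, while $E_t<\epsilon$ implies $E_{t+1}\le2\epsilon$. Since $S_t\to\infty$, we get $\limsup E_t\le2\epsilon$. Hence $E_t\to0$.

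Since $0\le F(\Pi W_t)-\mathcal L^\star\le E_t$, Lemma A.1 gives $\Pi W_t\to W^{\rm fin}$. For large $t$, Lemma A.2 and the definition of $\gamma$ now give
$$\log(1/E_t)-C\le\rho_t\le\rho(W_t-\Pi W_t)+C\le\gamma\|W_t\|+C.\tag{A.7}$$
In particular, $\rho_t\to\infty$ and $\|W_t\|\to\infty$.

(ii) By (A.7), $0\le\liminf\mu_t\le\limsup\mu_t\le\gamma$. This settles the case $a=\infty$.

Otherwise, fix $0<\nu<\nu'<\min\{\gamma,1/a\}$. For all $t$ beyond some $t_0$, we have $\nu'\eta_t\le1$, $\eta_t\le e^{-\nu S_t}$ by Lemma A.3, and
$$E_{t+1}\le(1-\nu'\eta_t)E_t+C\eta_t^2.$$
Choose $K\ge C/(\nu'-\nu)$ so that $E_t\le Ke^{-\nu S_t}$ at $t=t_0$. This bound persists by induction, because it implies
$$E_{t+1}\le Ke^{-\nu S_t}\big(1-\nu'\eta_t+C\eta_t/K\big)\le Ke^{-\nu S_t}(1-\nu\eta_t)\le Ke^{-\nu S_{t+1}}.$$
Thus $\rho_t\ge\nu S_t-C$, and (A.5) gives $\liminf\mu_t\ge\nu$. Letting $\nu$ increase proves (4).

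Since $\Pi W_t$ is bounded, all limit directions lie in $\mathcal S^\perp$. When $a\gamma\le1$, they have margin $\gamma$ by (4).

(iii) Here $S_t=a\log t+O(1)$. Part (ii) gives polynomial decay of $E_t$, so $\sum_t\eta_tE_t<\infty$. Let $X_t:=e^{\gamma S_t}E_t$. Using $\psi(u)\ge\gamma u-\gamma C_0u^2$ and $1+u\le e^u$ in (A.6), we obtain
$$X_{t+1}\le e^{\gamma C_0\eta_tE_t}X_t+C(t+1)^{a\gamma-2}.$$
The product of all the exponential factors is finite. Hence $X_t=O(1)$ if $a\gamma<1$, and $X_t=O(\log t)$ if $a\gamma=1$.

These are the upper bounds on $E_t$. Substituting them into (A.7) and using $\|W_t\|\le S_t+C$ gives $\|W_t\|=\Theta(\log t)$ and the margin rates. The same two inequalities give $E_t\ge ce^{-\gamma S_t}$, which is the lower bound on $E_t$. ∎

### A.2 Pentagon dataset: proof of Theorem 2

**Proof overview.** By symmetry, Muon performs sign updates on three eigenvalues. Up to a bounded error, the margin within a pentagon changes only when two of these signs disagree. Such a step moves the tied logit difference by an irrational multiple of $\eta_t$, while all other steps move it by an integer multiple. This makes disagreements rare once the margin is well above $\log(1/\eta_t)$.

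#### Reduction to three eigenvalues

Let $\mathcal A$ be the four-dimensional space of matrices whose $(j,j')$ entry depends only on the graph distance $d(j,j')\in\{0,1,2,\infty\}$. Let $P_0:=\mathbf 1\mathbf 1^\top/10$ and $P_3:=\chi\chi^\top/10$. For $k=1,2$, let
$$P_k[j,j']:=\tfrac25\cos\big(2\pi k\,d(j,j')/5\big)$$
within each pentagon, and zero between pentagons. By the Fourier decomposition on $\mathbb Z_5$, the matrices $P_0,\dots,P_3$ are orthogonal projections with mutually orthogonal ranges. They form a basis of $\mathcal A$.

For $W=\sum_{k=1}^3w_kP_k$, let $x$, $y$ and $z$ be the diagonal entry minus the entry at distance $1$, $2$ and $\infty$, respectively. With $c_1:=(5-\sqrt5)/10$ and $c_2:=(5+\sqrt5)/10$,
$$x=c_1w_1+c_2w_2,\qquad y=c_2w_1+c_1w_2,\qquad z=\tfrac25(x+y)+\tfrac15w_3.\tag{A.8}$$
Note that $c_1+c_2=1$ and $c_2-c_1=1/\sqrt5$.

Comparisons between two observed continuations occur with both signs, so they are tied. All others are strict, with the indicator of observed pairs as a witness. On these matrices,
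$$\mathcal L=\log(1+2e^{-x}+2e^{-y}+5e^{-z})+\tfrac23x,\qquad \rho=\min\{y,z\}-\max\{x,0\}.\tag{A.9}$$

**Lemma A.5.** We have $\gamma=1/\sqrt5$. Muon started from zero satisfies
$$W_t=\sum_{k=1}^3w_{k,t}P_k,\qquad w_{k,t+1}=w_{k,t}-\eta_t\varepsilon_{k,t},$$
where $\varepsilon_{k,t}:=\operatorname{sgn}\sum_{r=0}^t\beta^r\,\partial_{w_k}\mathcal L(W_{t-r})$. Moreover, $w_{3,t}=\|W_t\|_{\rm op}=S_t$ and $x_t\to0$.

*Proof.* Problem (2) maximizes a concave function over a convex set, and it is invariant under graph automorphisms. These act transitively on the ordered pairs at each distance. Averaging over them gives a maximizer in $\mathcal A$. Removing its $P_0$ component preserves all comparisons and does not increase the norm.

The constraints are then $x=0$ and $|w_k|\le1$. They give
$$y=\frac{\sqrt5-1}2\,w_1,\qquad z\le\frac{\sqrt5-1}5+\frac15=\frac1{\sqrt5}.$$
At $w=(1,-c_1/c_2,1)$ we have $y>z=1/\sqrt5$. Hence $\gamma=1/\sqrt5$.

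If $W\in\mathcal A$, the matrix of predicted probabilities and the matrix of empirical probabilities both belong to $\mathcal A$. The gradient is one tenth of their difference. Its columns sum to zero, so it lies in the span of $P_1,P_2,P_3$. The coefficient of $P_k$ is $\partial_{w_k}\mathcal L/\operatorname{rank}P_k$. The compact polar factor of $\sum_km_kP_k$ is $\sum_k\operatorname{sgn}(m_k)P_k$, so the recursion follows by induction.

Since $\partial_{w_3}\mathcal L<0$, we have $w_{3,t}=S_t$, while $|w_{1,t}|,|w_{2,t}|\le S_t$. Finally, $F=\log(1+2e^{-x})+\frac23x$ is coercive in $x$ and has its unique minimum at $x=0$. Theorem 1(i) therefore gives $x_t\to0$. ∎

#### Frequency of sign disagreements

Call a time $t$ *exceptional* if $\varepsilon_{1,t}\ne\varepsilon_{2,t}$. By (A.8),
$$x_{t+1}=x_t-\eta_td_t,\qquad d_t:=\frac{\varepsilon_{1,t}+\varepsilon_{2,t}}2+\frac{\varepsilon_{2,t}-\varepsilon_{1,t}}{2\sqrt5}.\tag{A.10}$$
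At exceptional times, $d_t\notin\mathbb Q(\beta)$. At all other times, $d_t$ is an integer. The quantity $y-x=(w_1-w_2)/\sqrt5$ changes only at exceptional times, and then by at most $\eta_t$.

**Lemma A.6.** For every integer $m\ge1$, there are $H$ and $t_0$ with the following property. If $\rho_t\ge\log(1/\eta_t)+H$ at $m$ consecutive times $t\ge t_0$, then at most two of these times are exceptional.

*Proof.* Let $\phi(x):=\frac23-\frac2{e^x+2}$, the derivative of $F$ in $x$, and let
$$p_t:=(1-\beta)\sum_{r=0}^t\beta^r\phi(x_{t-r}).$$
By (A.4) and $\bar s\le Ce^{-\rho}$, we have $|\partial_{w_k}\mathcal L-c_k\phi(x)|\le Ce^{-\rho}$ for $k=1,2$. Also $|\rho_{t-r}-\rho_t|\le BS_{t,r}$. By Lemma A.3, $\varepsilon_{k,t}$ is therefore the sign of $c_kp_t+O(e^{-\rho_t})$. It follows that
$$|p_t|\le Ce^{-\rho_t}\quad\text{at every exceptional time.}\tag{A.11}$$

Suppose that the lemma fails for some $m$. Then there is a sequence of counterexample intervals with $H\to\infty$ and starting times tending to infinity. In each interval, choose three successive exceptional times $r_0<r_1<r_2$. Pass to a subsequence on which the two gaps and the list $(d_{r_0},\dots,d_{r_2})$ are constant.

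Write $\eta:=\eta_{r_1}$. All step sizes in the interval equal $(1+o(1))\eta$, and (A.11) gives $p_{r_j}=o(\eta)$. For $j=0,1$,
$$(1-\beta)\sum_{r_j<s\le r_{j+1}}\beta^{r_{j+1}-s}\phi(x_s)=p_{r_{j+1}}-\beta^{r_{j+1}-r_j}p_{r_j}=o(\eta).$$
Since $x_t\to0$, $\phi'(0)=2/9$ and $x_s-x_{r_1}=O(\eta)$, we have
$$\phi(x_s)=\phi(x_{r_1})+\tfrac29(x_s-x_{r_1})+o(\eta).$$
Let $\xi_j$ be the average of $(x_s-x_{r_1})/\eta$ over $r_j<s\le r_{j+1}$, with weights proportional to $\beta^{r_{j+1}-s}$. The last two displays give $\phi(x_{r_1})+\frac29\eta\xi_j=o(\eta)$ for both $j$. Hence $\xi_0-\xi_1\to0$.

By (A.10), the terms averaged in $\xi_0$ converge to integers. Those averaged in $\xi_1$ converge to integers minus $d_{r_1}$. The normalized weights lie in $\mathbb Q(\beta)$. Equality of the two limits thus gives $d_{r_1}\in\mathbb Q(\beta)$, a contradiction. ∎

*Proof of Theorem 2.* By Theorem 1 and Lemma A.5, it suffices to prove $\limsup\rho_t/S_t\le1/a$ for $a>0$. Fix $m$ and $\nu>1/a$. If $a>5$, also require $\nu<1/5$. Take $H,t_0$ from Lemma A.6.

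For $t\ge t_0$, let $s$ be the last time in $[t_0,t]$ with $\rho_s<\log(1/\eta_s)+H$. If there is no such time, let $s=t_0$. Lemma A.3, (A.9) and boundedness of $(x_t)$ give
$$\min\{y_s,z_s\}\le\nu S_s+C.\tag{A.12}$$

Divide the times strictly between $s$ and $t$ into blocks of length $m$ and a remainder. Each full block contains at most two exceptional times. Except in the first block, their step sizes sum to at most $2/m$ times the sum over the preceding block, by monotonicity. The exceptional step sizes in $[s,t)$ therefore sum to at most $2S_t/m+(m+3)\eta_0$. Using (A.8) and boundedness of $(x_t)$, we obtain
$$y_t\le y_s+\frac2mS_t+C,\qquad z_t\le z_s+\frac15(S_t-S_s)+\frac2mS_t+C.\tag{A.13}$$

If $a\le5$, then $\nu>1/5$. Whichever term attains the minimum in (A.12), the corresponding bound in (A.13) gives
$$\rho_t\le(\nu+2/m)S_t+C.\tag{A.14}$$

Suppose that $a>5$. The sequence $y_s\ge\rho_s$ is bounded below, so $z_s\ge S_s/5-C$. Since $\nu<1/5$, the bound (A.12) can hold for $z_s$ only for $s$ in a fixed finite set. After enlarging $C$, we thus have $y_s\le\nu S_s+C$, and (A.14) follows again.

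Dividing (A.14) by $S_t$, letting $t\to\infty$, and then letting $m\to\infty$ and $\nu\downarrow1/a$ proves the margin limit.

If $a=\infty$, then $\min\{y_t,z_t\}=o(S_t)$ while $z_t\ge S_t/5-C$. Hence $y_t=o(S_t)$. Inverting (A.8) gives $w_{1,t},w_{2,t}=o(S_t)$, so $W_t/S_t\to P_3$. ∎

### A.3 Arbitrary initialization: proof of Theorem 3

We show that the tied entry moves at every step, and that this slows the growth of the margin at least once in every three steps.

*Proof.* Let $u^\perp:=(-u_2,u_1,0)$ and $v^\perp:=(-v_2,v_1,0)$. The matrix
$$V:=uv^\top-\frac{u_1v_1}{u_2v_2}\,u^\perp(v^\perp)^\top+e_3e_3^\top$$
has spectral norm one and satisfies $V[1,1]=0$ and $u^\top Vv=V[3,3]=1$. So the first two comparisons are tied and the last two are strict. Since $\rho(W)\le W[3,3]\le\|W\|_{\rm op}$, we have $\gamma=1$.

Let $x_t:=W_t[1,1]$ and $y_t:=u^\top W_tv$. Theorem 1(i) gives $x_t\to0$. The momentum has the form
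$$4M_t=p_te_1e_1^\top-b_tuv^\top-b_t'e_3e_3^\top,\qquad p_t=\beta p_{t-1}+(1-\beta)\tanh(x_t/2),$$
with $b_t,b_t'>0$. Here $b_t=(1-\beta)\sum_r\beta^r/(1+e^{y_{t-r}})\le Ce^{-y_t}$ by Lemma A.3. The matrix $M_t$ is block diagonal, so $W_t[3,3]=W_0[3,3]+S_t$. Hence $\|W_t\|_{\rm op}=S_t+O(1)$.

Consider the $2\times2$ block $pe_1e_1^\top-buv^\top$, with polar factor $D$. Its determinant is $-pb\,u_2v_2$. The squared nuclear norm of a $2\times2$ matrix is its squared Frobenius norm plus twice its absolute determinant. For $p\ne0$, the nuclear norm is therefore
$$n(p,b)=\sqrt{p^2+b^2+2k|p|b},\qquad k:=u_2v_2-\operatorname{sgn}(p)\,u_1v_1.$$
Both possible values of $k$ lie in $(0,\langle u,v\rangle]\subset(0,1)$, so $|p|\le n\le|p|+b$. At an invertible matrix, the gradient of the nuclear norm is the polar factor. Thus
$$|D[1,1]|=|\partial_pn|=\frac{|p|+kb}n\ge k,\qquad -u^\top Dv=\partial_bn=\frac{b+k|p|}n\le\langle u,v\rangle+\frac b{|p|}.\tag{A.15}$$
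If $p=0$, then $D=-uv^\top$ and $|D[1,1]|=u_1v_1>0$. In all cases, $|x_{t+1}-x_t|\ge c\eta_t$.

For large $t$, it follows that $|\tanh(x_r/2)|\ge c\eta_t$ for some $r\in\{t+1,t+2\}$. By the recursion for $p_r$, some $r\in\{t,t+1,t+2\}$ then satisfies $|p_r|\ge c\eta_r$. If also $y_r\ge\log(1/\eta_r)+H$, then (A.15) gives
$$y_{r+1}-y_r\le\big(\langle u,v\rangle+Ce^{-H}\big)\eta_r.$$
At every time, $y_{r+1}-y_r\le\eta_r$.

We may assume $a>0$. Fix $\nu>\max\{1/a,(2+\langle u,v\rangle)/3\}$. For sufficiently large $H$ and $t_0$, we obtain
$$y_{t+3}-y_t\le\nu(S_{t+3}-S_t)$$
whenever $t\ge t_0$ and $y_r\ge\log(1/\eta_r)+H$ for $r=t,t+1,t+2$.

Given $t\ge t_0$, let $s$ be the last time in $[t_0,t]$ with $y_s<\log(1/\eta_s)+H$, or $t_0$ if there is none. Lemma A.3 gives $y_s\le\nu S_s+C$. Summing over the triples after $s$ gives $\rho_t\le y_t\le\nu S_t+C$. This proves the upper bound, which is less than one when $a>1$. For $a\le1$, Theorem 1 gives $\mu_t\to1$. ∎

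## Appendix B. Convergence of Adam

For a scalar sequence $f$ and $j\in\{1,2\}$, define the average
$$\mathsf A_{j,t}[f]:=\frac{1-\beta_j}{1-\beta_j^{t+1}}\sum_{r=0}^t\beta_j^rf_{t-r}.$$
Its $r$th weight lies between $(1-\beta_j)\beta_j^r$ and $\beta_j^r$. Adam updates a coordinate with gradient sequence $g$ by
$$w_{t+1}=w_t-\eta_td_t,\qquad d_t:=\widehat m_t/\sqrt{\widehat v_t},\qquad \widehat m_t:=\mathsf A_{1,t}[g],\qquad \widehat v_t:=\mathsf A_{2,t}[g^2].$$
If $\widehat v_t=0$, all gradients so far vanish in this coordinate, and we set $d_t=0$.

### B.1 Guarantee: proof of Theorem 4(i)

The next lemma is a variant of the bound on average Adam updates due to Xie & Li (2024).

**Lemma B.1.** There is a constant $C_A$, depending only on $\beta_1,\beta_2$, such that $|d_t|\le C_A$. If the gradients are bounded and the step sizes are nonincreasing, then $\sum_{s<t}\eta_s|d_s|\le S_t+C$.

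*Proof.* Let $m_t,v_t$ be the moments without bias correction. Starting from zero at time $-1$, define
$$q_t:=\beta_1q_{t-1}+(1-\beta_1)g_t^2,\qquad \bar v_t:=\beta_1\bar v_{t-1}+(1-\beta_1)v_t.$$
Let $\lambda:=(\beta_2-\beta_1)/(1-\beta_2)\ge0$. Then
$$m_t^2\le q_t=(1+\lambda)v_t-\lambda\bar v_{t-1}.$$
The inequality is Cauchy–Schwarz. The identity follows by induction from $(1+\lambda)(1-\beta_2)=1-\beta_1$ and $(1+\lambda)(\beta_2-\beta_1)=\lambda(1-\beta_1)$. Bias correction multiplies $m_t/\sqrt{v_t}$ by at most $(1-\beta_1^{t+1})^{-1}$. This gives the first claim.

For the second claim, we may assume that there is a first time $\tau$ with $g_\tau\ne0$. For $t>\tau$, we use $1-u\le-\log u$ and then concavity of the logarithm in the recursion for $\bar v_t$:
$$\frac{m_t^2}{v_t}\le1+\lambda\log\frac{v_t}{\bar v_{t-1}}\le1+\frac\lambda{1-\beta_1}(\ell_t-\ell_{t-1}),\qquad \ell_t:=\log\frac{\bar v_t}{\sup_s\bar v_s}\le0.$$
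Since the step sizes are nonincreasing, summation by parts gives
$$\sum_{s=\tau+1}^t\eta_s(\ell_s-\ell_{s-1})\le-\eta_{\tau+1}\ell_\tau.$$
Now apply $|u|\le(1+u^2)/2$ to $u=m_s/\sqrt{v_s}$ and sum with weights $\eta_s$. Bias correction adds at most $C\sum_s\eta_s\beta_1^{s+1}<\infty$. ∎

*Proof of Theorem 4(i).* It suffices to verify (A.5). Lemma B.1 gives the norm bound. Together with (A.2), it also gives $|g_{t-r}-g_t|\le CS_{t,r}$ in each coordinate. By Lemma A.3 and Minkowski's inequality,
$$|\widehat m_t-g_t|\le C\eta_t,\qquad \big|\sqrt{\widehat v_t}-|g_t|\big|\le C\eta_t.$$
If $\widehat v_t>0$, then
$$g_td_t\ge\frac{\widehat m_t^2}{\sqrt{\widehat v_t}}-C\eta_t\ge2|\widehat m_t|-\sqrt{\widehat v_t}-C\eta_t\ge|g_t|-C\eta_t.$$
The final bound is trivial if $\widehat v_t=0$. The dual of the maximum norm is the entrywise $\ell_1$ norm. Summing over the coordinates and applying Taylor's theorem with (A.2) proves (A.5). ∎

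### B.2 Slower decay: proof of Theorem 4(ii)

**Proof overview.** The third coordinate makes the strict gradient decay like $e^{-ct^{1-\alpha}}$. We show that the tied gradient stays above $ce^{-C\log^2t}$. It then dominates both moments of the first two coordinates, and their updates cancel up to a summable error.

*Proof.* Here $\mathcal S^\perp=\{w:w_1=w_2\}$, so $\gamma=2+\kappa$. Every realization of the schedule satisfies Assumption 2. In this proof, constants are independent of $J$ and of the realization.

Adam is invariant under rescaling the loss. With $\zeta:=1/(3J)$, we may take the gradient to be $(\phi_t-b_t,\,-\phi_t-b_t,\,-\kappa b_t)$, where
$$x_t:=w_{1,t}-w_{2,t}-\log2,\qquad \phi_t:=\frac{2e^{x_t}}{1+2e^{x_t}}-\frac23,\qquad b_t:=\frac\zeta{1+e^{w_{1,t}+w_{2,t}+\kappa w_{3,t}}}.$$
We have $c\min\{|x_t|,1\}\le|\phi_t|\le\min\{|x_t|,1\}$.

*Moment estimates.* Let $p_t:=\mathsf A_{1,t}[\phi]$ and $\sigma_t:=\mathsf A_{2,t}[\phi^2]^{1/2}$. The definitions give
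$$\sigma_t\ge c|\phi_t|,\qquad (1-\beta_1)|\phi_t|\le|p_t|+|p_{t-1}|\quad(t\ge1).\tag{B.1}$$
The updates are bounded, so $b_{t-r}\le e^{CS_{t,r}}b_t$. The second bound of Lemma A.3 is uniform over the realizations, because $\eta_s\le\bar\eta(s+1)^{-\alpha}$. Hence both $\mathsf A_{1,t}[b]$ and $\mathsf A_{2,t}[b^2]^{1/2}$ lie in $[cb_t,Cb_t]$. In particular,
$$w_{3,t}\ge cS_t\ge c\bar\eta\,t(t+1)^{-\alpha}.\tag{B.2}$$

In the first two coordinates, $\widehat m_t=\pm p_t+O(b_t)$, and $\sqrt{\widehat v_t}=\sigma_t+O(b_t)$ by Minkowski's inequality. Let $d_{1,t},d_{2,t}$ be their updates, and let $\delta_t:=d_{1,t}-d_{2,t}$. Since $\widehat m_t=d_t\sqrt{\widehat v_t}$ and $|d_t|\le C_A$,
$$|\sigma_t\delta_t-2p_t|\le Cb_t,\qquad \sigma_t|d_{1,t}+d_{2,t}|\le Cb_t.\tag{B.3}$$

*Excluding cancellation.* We have $x_{t+1}=x_t-\eta_t\delta_t$, where $x_t,\delta_t$ depend only on $\theta_0,\dots,\theta_{t-1}$. The density of $\eta_t$ is at most $C(t+2)^2$. Therefore
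$$\mathbb P\big\{|x_{t+1}|<(t+2)^{-j}|\delta_t|\big\}\le C(t+2)^{2-j}.$$
For large $j$, these probabilities sum to at most $\epsilon$. Also $|x_t|\le|x_{t+1}|+\bar\eta|\delta_t|$. So there is an integer $k$, independent of $J$, such that with probability at least $1-\epsilon$,
$$|x_t|+|\delta_t|\le(t+2)^k|x_{t+1}|\qquad\text{for all }t\ge0.\tag{B.4}$$
We work on this event.

*A lower bound on the oscillation.* Write $T:=t+2$, and let $n$ be the least integer with $\beta_2^n\le T^{-2k-2}$. Then $1\le n=O(\log T)$. Choose $C_1$ such that
$$T^{-k-1-k(n+1)}\ge e^{-C_1\log^2T}\qquad\text{for all }T\ge2.$$
We claim that there is $t_0$, independent of $J$, such that
$$t\ge t_0\ \text{ and }\ b_t\le T^{-2}|x_t|\quad\Longrightarrow\quad|x_{t+1}|\ge\min\{|x_t|,\,e^{-C_1\log^2T}\}.\tag{B.5}$$

Take $t_0$ large enough that $t\ge n$ for all $t\ge t_0$. If $|x_s|\ge T^{-k-1}$ for some $s\in[t-n,t]$, then iterating (B.4) gives $|x_{t+1}|\ge e^{-C_1\log^2T}$.

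Otherwise, the choice of $n$ gives $\sigma_t,\sigma_{t-1}\le CT^{-k-1}$. By (B.3), (B.4) and $b_{t-1}\le Cb_t$,
$$|p_t|\le CT^{-1}|x_{t+1}|+Cb_t,\qquad |p_{t-1}|\le CT^{-1}|x_t|+Cb_t.$$
Since $|x_t|\le1$ in this case, (B.1) and the hypothesis on $b_t$ give
$$|x_t|\le C_2T^{-1}\big(|x_t|+|x_{t+1}|\big).$$
Taking $t_0\ge2C_2$ yields $|x_{t+1}|\ge|x_t|$. This proves (B.5).

*Induction.* Let $h_t:=c_0e^{-C_1\log^2(t+2)}$. Since $|x_0|=\log2$, (B.4) lets us choose $c_0\in(0,1]$, independently of $J$, such that $|x_t|\ge h_t$ for $t\le t_0$. By (B.2) and $\alpha<1$, for all sufficiently small $\zeta$ and all $t\ge0$,
$$|w_{1,t}+w_{2,t}|\le1\quad\Longrightarrow\quad b_t\le\zeta e^{1-\kappa w_{3,t}}\le\sqrt\zeta\,(t+2)^{-2}h_t.\tag{B.6}$$

We show that $|w_{1,t}+w_{2,t}|\le1$ and $|x_t|\ge h_t$ for all $t$. Both hold at $t=0$. Suppose that they hold through time $t$. Then $\sigma_s\ge ch_s$ for $s\le t$, so (B.3) and (B.6) give
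$$|w_{1,t+1}+w_{2,t+1}|\le C\sum_{s\le t}\frac{\eta_sb_s}{\sigma_s}\le C\sqrt\zeta\le1$$
for sufficiently small $\zeta$. If $t<t_0$, the bound $|x_{t+1}|\ge h_{t+1}$ holds by the choice of $c_0$. If $t\ge t_0$, then (B.6) verifies the hypothesis of (B.5), which gives $|x_{t+1}|\ge h_t\ge h_{t+1}$. This completes the induction.

Thus $w_{1,t}+w_{2,t}$ is bounded. The difference $w_{1,t}-w_{2,t}$ converges by Theorem 4(i), and $w_{3,t}\to\infty$ by (B.2). Hence $W_t/\|W_t\|_{\max}\to e_3$ and $\mu_t\to\rho(e_3)=\kappa$. ∎
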